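# The exact convergence order of MINIMAX-TRACE at non-isolated local minimax points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region algorithm MINIMAX-TRACE is known to converge quadratically when the primal function has a positive definite Hessian at the limit. We determine its worst-case order under the Polyak–Łojasiewicz condition, which allows non-isolated solutions. Suppose that the inner error is $\mathcal O(\|s_t\|^a)$, where $s_t$ is the trial step, and is asymptotically negligible relative to the gradient. For $a>2$, the worst-case order $\omega$ satisfies $1/\ln\omega=1/\ln(4/3)+1/\ln(a/2)$. For the original tolerance $a=2$, convergence is linear and in general no faster. With exact inner maximization the worst-case order is $4/3$. A small change to the algorithm restores quadratic convergence.

## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}
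$$
where $f$ is smooth, strongly concave in $y$, and not necessarily convex in $x$. Let $y^*(x)$ be the inner maximizer and $P(x)=f(x,y^*(x))$.

Yao and Xu [1] introduced MINIMAX-TRACE for (1.1). It approximates $y^*(x_t)$ by gradient ascent and updates $x_t$ by the TRACE method of Curtis, Robinson and Samadi [2]. The ascent is required to reach accuracy $\|y_t-y^*(x_t)\|=\mathcal O(\|s_t\|^2)$, where $s_t$ is the resulting trial step. Their local theorem gives quadratic convergence if the iterates converge to a point where $\nabla^2P\succ0$.

Positive definiteness fails when symmetries or redundant parameters make the solutions non-isolated. The usual substitute is the Polyak–Łojasiewicz (PL) condition. In that setting the tolerance above can reinforce itself. The model has almost no curvature along the solution set, so an inner error lengthens the step, and the longer step makes the error admissible. We therefore ask:

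*How fast does MINIMAX-TRACE converge to non-isolated solutions, and how does the answer depend on the accuracy of the ascent?*

### 1.1 Contributions

We study the tolerance $\mathcal O(\|s_t\|^a)$ for $a\in[2,\infty]$, together with a standard relative-error safeguard (Assumption 2.3). The case $a=\infty$ includes exact maximization. For $a>2$, define
$$
K(a)=\frac1{\ln(4/3)}+\frac1{\ln(a/2)},\qquad \omega(a)=e^{1/K(a)},\tag{1.2}
$$
where the second term of $K(\infty)$ is zero.

- If one accumulation point is a local minimizer of $P$ satisfying PL, the whole sequence converges to it. Convergence is R-linear for $a=2$ and has R-order at least $\omega(a)$ for $a>2$ (Theorem 3.1).
- These bounds are attained for every $a$ and every choice of algorithm parameters, with $n=2$ and $m=1$ (Theorem 4.1). The errors in the examples come from actual ascent steps. For $a<5/2$, the objective is a fixed polynomial near the iterates.
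- Performing part of the contraction before testing the step restores quadratic convergence with $a=2$ (Theorem 5.1).

| $a$ | $2$ | $3$ | $4$ | $8$ | $\infty$ |
|---|---|---|---|---|---|
| worst-case order | linear | $1.183\ldots$ | $1.225\ldots$ | $1.269\ldots$ | $4/3$ |

The last column also determines the worst-case order of TRACE for ordinary minimization under PL.

### 1.2 Related Works

**Cubic regularization.** Nesterov and Polyak [3] proved order $4/3$ under gradient domination. Yue, Zhou and So [4] improved this to order two, and Rebjock and Boumal [5] covered adaptive regularization with approximate subproblem solutions. Thus $4/3$ is not sharp for cubic regularization, whereas it is sharp for TRACE. Our estimate for accepted steps uses the calculation of [3], and Lemma 3.3 adapts an argument of [4].

**Trust region methods.** The local results for TRACE and its inexact version [2, 6] concern nondegenerate minimizers. Under PL, Rebjock and Boumal showed that the classical method with exact subproblem solutions can leave the neighborhood of a minimizer. They proved linear convergence for Cauchy steps [5] and superlinear convergence for truncated conjugate gradients [7]. Fan [8] treated Gauss–Newton models for nonlinear equations under an error bound. We know of no earlier sharp order under PL for a trust region method that solves the possibly indefinite subproblem exactly. Prescribing derivatives along a planned run, as we do in Section 4, is an idea of Cartis, Gould and Toint [9].

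**Minimax problems.** Second-order methods for (1.1) include cubic Newton methods [10, 11], a gradient-regularized trust region method [12] and a single-loop method [13]. The optimal dependence of the global complexity on the condition number is studied in [14, 15]. Our results are local and complement those bounds.

## 2 Preliminaries

Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive constants that do not depend on $t$ and may change between occurrences.

**Assumption 2.1.** The function $f$ has an $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian blocks, and is $\mu$-strongly concave in $y$. The function $P$ has compact sublevel sets.

**Lemma 2.1** ([11, Propositions 1 and 2]). *Let $H=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$. Under Assumption 2.1,*
$$
\nabla P(x)=\nabla_xf(x,y^*(x)),\qquad \nabla^2P(x)=H(x,y^*(x)),
$$
*and $y^*$, $H$, $\nabla P$ and $\nabla^2P$ are Lipschitz continuous.*

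**Definition 2.1.** A point $x$ is an $(\epsilon,\sqrt\epsilon)$-second order stationary point (SSP) if $\|\nabla P(x)\|\le\epsilon$ and $\nabla^2P(x)\succeq-\sqrt\epsilon I$. We write $T(\epsilon)$ for the number of indices $t$ at which $x_t$ is not such a point. The R-order of a sequence $x_t\to x^*$ is $\liminf_t\big(\ln(1/\|x_t-x^*\|)\big)^{1/t}$.

We restate the algorithm so that each model is built before it is used. Quantities that are not updated keep their values.

> **Algorithm 1** (MINIMAX-TRACE [1]). Choose $x_0$, $y_{-1}=0$, $0<\eta_y\le2/(\ell+\mu)$, $\eta\in(0,1)$, $0<\gamma_C<1<\gamma_E$, $0<\underline\sigma\le\overline\sigma$, $\sigma_0\ge\underline\sigma$ and $0<\delta_0\le\Delta_0$. For $t=0,1,\dots$:
>
> 1. Obtain $y_t$ from $y_{t-1}$ by $N_t\ge1$ gradient ascent steps on $f(x_t,\cdot)$ with step size $\eta_y$. Set $g_t=\nabla_xf(x_t,y_t)$ and $H_t=H(x_t,y_t)$.
> 2. Let $s_t$ minimize $g_t^\top s+\frac12s^\top H_ts$ over $\|s\|\le\delta_t$, with multiplier $\lambda_t$. If iteration $t-1$ was a contraction, replace $\sigma_t$ by $\max\{\sigma_t,\lambda_t/\|s_t\|\}$. Set $\rho_t=(P(x_t)-P(x_t+s_t))/\|s_t\|^3$.
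> 3. *Acceptance* ($t\in\mathcal A$). Suppose $\rho_t\ge\eta$, and either $\lambda_t\le\sigma_t\|s_t\|$ or $\|s_t\|=\Delta_t$. Set $x_{t+1}=x_t+s_t$, $\delta_{t+1}=\max\{\delta_t,\gamma_E\|s_t\|\}$, $\Delta_{t+1}=\max\{\Delta_t,\gamma_E\|s_t\|\}$ and $\sigma_{t+1}=\max\{\sigma_t,\lambda_t/\|s_t\|\}$.
> 4. *Contraction* ($t\in\mathcal C$). Suppose $\rho_t<\eta$. If $\lambda_t<\underline\sigma\|s_t\|$ (*first kind*), find a pair satisfying (2.1) and set $\delta_{t+1}=\|\hat s_t\|$. Otherwise (*second kind*), choose $\delta_{t+1}\in[\gamma_C\|s_t\|,\|s_t\|]$.
> 5. *Expansion* ($t\in\mathcal E$). In the remaining case, set $\delta_{t+1}=\min\{\Delta_t,\lambda_t/\sigma_t\}$.

The pair $(\hat s_t,\hat\lambda_t)$ in Step 4 satisfies
$$
(H_t+\hat\lambda_tI)\hat s_t=-g_t,\quad H_t+\hat\lambda_tI\succeq0,\quad \underline\sigma\le\frac{\hat\lambda_t}{\|\hat s_t\|}\le\overline\sigma,\quad\|\hat s_t\|\le\|s_t\|.\tag{2.1}
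$$
Step 4 records only the properties of the CONTRACT subroutine of [1, 2] that we need, and our results hold for every implementation of it. That subroutine first tries $\hat\lambda_t=\lambda_t+(\underline\sigma\|g_t\|)^{1/2}$, for which the ratio in (2.1) is at least $\underline\sigma$. If the ratio exceeds $\overline\sigma$, it lowers $\hat\lambda_t$ towards $\lambda_t$. We allow the endpoint $\hat\lambda_t=\lambda_t$, which can be needed when $H_t+\lambda_tI$ is singular.

**Lemma 2.2** ([16, Chapters 6 and 7]). *The pair $(s_t,\lambda_t)$ satisfies $\lambda_t\ge0$, $(H_t+\lambda_tI)s_t=-g_t$, $H_t+\lambda_tI\succeq0$ and $\lambda_t(\delta_t-\|s_t\|)=0$. These conditions characterize the solutions among feasible steps. Moreover,*
$$
-g_t^\top s_t-\tfrac12s_t^\top H_ts_t\ge\tfrac12\|g_t\|\min\{\|s_t\|,\|g_t\|/\|H_t\|\}.
$$

The update rules give $\sigma_t\ge\underline\sigma$ and $\delta_t\le\Delta_t$. An acceptance gives $\delta_t\le\delta_{t+1}\le\gamma_E\delta_t$, and an expansion increases the radius. A contraction is never followed directly by an expansion.

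Put $e_t=\|y_t-y^*(x_t)\|$. Then
$$
\|g_t-\nabla P(x_t)\|\le\ell e_t,\qquad\|H_t-\nabla^2P(x_t)\|\le Ce_t.\tag{2.2}
$$
An ascent step contracts distances to $y^*(x_t)$. Hence there is $q\in(0,1)$ such that $e_{t+1}\le qe_t$ whenever $t\notin\mathcal A$.

**Assumption 2.2.** The sequence $\{x_t\}$ has an accumulation point $x^*$ that is a local minimizer of $P$. For some $\nu>0$, the PL inequality $\|\nabla P(x)\|^2\ge2\nu(P(x)-P(x^*))$ holds near $x^*$.

Let $\mathcal S$ be the set of local minimizers with value $P(x^*)$, and let $d(x)=\operatorname{dist}(x,\mathcal S)$. For $C^2$ functions, the local PL condition is equivalent to a local error bound and to local quadratic growth [5]. Thus, near $x^*$,
$$
c\,d(x)\le\|\nabla P(x)\|\le Cd(x),\qquad c\,d(x)^2\le P(x)-P(x^*)\le Cd(x)^2.\tag{2.3}
$$
We write $d_t=d(x_t)$ and $\phi_t=P(x_t)-P(x^*)$. The sequence $\phi_t$ is nonincreasing and has $0$ as an accumulation point, so $\phi_t\ge0$.

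**Assumption 2.3** (accuracy of order $a$). All $g_t$ are nonzero, $e_t=o(\|g_t\|)$ as $t\to\infty$, and for some $C_0>0$,
$$
e_t\le C_0\|s_t\|^a\quad(2\le a<\infty),\qquad e_t\le C_0\min\{\|s_t\|,\|g_t\|\}^3\quad(a=\infty).
$$

The tolerance in [1] corresponds to $a=2$. We have added the safeguard $e_t=o(\|g_t\|)$, which is the usual forcing condition for inexact Newton methods [17]. It is automatic when $s_t\to0$ and $H_t$ is uniformly positive definite, as in the local analysis of [1].

## 3 Local Convergence of MINIMAX-TRACE

Assumptions 2.1–2.3 hold throughout this section. Ascent continues after a rejected step, so the model can change while $x_t$ stays fixed. We therefore do not use the lemmas of [2] that compare consecutive subproblems.

We begin by showing that the acceptance test separates steps at the length $d_t^{2/3}$.

**Lemma 3.1.** *There is a ball $U$ centered at $x^*$ such that, for all large $t$ with $x_t\in U$,*
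$$
P(x_t)-P(x_t+s_t)\ge c\,d_t\min\{\|s_t\|,d_t\}-C\|s_t\|^3,\tag{3.1}
$$
$$
t\in\mathcal C\ \Rightarrow\ \|s_t\|\ge c\,d_t^{2/3},\qquad t\in\mathcal A\ \Rightarrow\ \|s_t\|\le Cd_t^{2/3}.\tag{3.2}
$$

*Proof.* Take $U$ of radius at most one, on which (2.3) holds. By (2.2) and Assumption 2.3, for the indices in question,
$$
0<c\,d_t\le\|g_t\|\le Cd_t,\quad e_t=o(d_t),\quad\|H_t\|\le C,\quad e_t\le C\min\{\|s_t\|,\|s_t\|^2\}.\tag{3.3}
$$
Taylor's formula shows that the actual and predicted decreases differ by at most $C\|s_t\|^3$. Lemma 2.2 then gives (3.1).

For $t\in\mathcal C$, (3.1) implies $\|s_t\|^3\ge c\,d_t\min\{\|s_t\|,d_t\}$. If $\|s_t\|\le d_t$, this forces $d_t\ge c$, which is impossible when $U$ is small. Hence $\|s_t\|^3\ge c\,d_t^2$. For $t\in\mathcal A$, we have $\eta\|s_t\|^3\le\phi_t-\phi_{t+1}\le Cd_t^2$. ∎

The usual Łojasiewicz finite-length argument now applies, with exponent $1/3$.

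**Lemma 3.2.** *We have $x_t\to x^*$, and $\|x_t-x^*\|\le Cd_t^{2/3}$ for large $t$.*

*Proof.* Let $t\in\mathcal A$ be large, with $x_t\in U$. Combining $\eta\|s_t\|^3\le\phi_t-\phi_{t+1}$ with (3.1), and then using (3.2) and (2.3), we get
$$
\phi_t-\phi_{t+1}\ge c\,d_t\min\{\|s_t\|,d_t\}\ge c\,d_t^{4/3}\|s_t\|\ge c\,\phi_t^{2/3}\|s_t\|.
$$
Concavity of the cube root gives
$$
\|x_{t+1}-x_t\|\le C(\phi_t^{1/3}-\phi_{t+1}^{1/3}).
$$
This also holds for $t\notin\mathcal A$. Choose a large $t$ for which $\|x_t-x^*\|+C\phi_t^{1/3}$ is less than the radius of $U$. By induction, all later iterates lie in $U$, and their total displacement is at most $C\phi_t^{1/3}$. The sequence therefore converges, necessarily to $x^*$, and the same sum gives the stated bound. ∎

From now on, all statements concern sufficiently large $t$.

**Lemma 3.3.** *Suppose that $\lambda>0$ and $(H_t+\lambda I)s=-g_t$. Then*
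$$
\|s\|\ge2d_t\ \Rightarrow\ \lambda\|s\|\le2\ell e_t+Cd_t\|s\|.\tag{3.4}
$$
*Consequently, there is a constant $C_1\ge2$ such that*
$$
\lambda\ge\underline\sigma\|s\|\ \Rightarrow\ \|s\|\le C_1(d_t+\sqrt{e_t}).\tag{3.5}
$$
*In addition, every $t\in\mathcal A$ satisfies*
$$
d_{t+1}\le C(\|s_t\|^2+\lambda_t\|s_t\|).\tag{3.6}
$$

*Proof.* Let $\bar x\in\mathcal S$ be nearest to $x_t$, and put $\bar H=\nabla^2P(\bar x)\succeq0$. By (2.2), (3.3) and Taylor's formula,
$$
(\bar H+\lambda I)s=-\bar H(x_t-\bar x)+\xi,\qquad\|\xi\|\le\ell e_t+Cd_t^2+Cd_t\|s\|.
$$
Since $\|(\bar H+\lambda I)^{-1}\bar H\|\le1$, we obtain $\|s\|\le d_t+\|\xi\|/\lambda$. This proves (3.4). Solving the resulting quadratic inequality proves (3.5). Finally, $\nabla P(x_t+s_t)=-\lambda_ts_t+\mathcal O(\|s_t\|^2)$, so (2.3) gives (3.6). ∎

Call an iteration $t$ *wide* if $\delta_t\ge3C_1d_t$. By (3.2), every late contraction is wide. If there are only finitely many contractions, the radius is eventually nondecreasing, and all late iterations are wide. In either case there are infinitely many wide iterations.

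**Lemma 3.4.**

*(a) If $t$ is wide and accepted, then $d_{t+1}\le C\|s_t\|^2\le Cd_t^{4/3}$, and $t+1$ is wide.*

*(b) If $t$ is wide, and either $a>2$ or $e_t\le d_t^2$, then $t$ is accepted or is a contraction of the first kind.*

*(c) If $t\in\mathcal C$ and $\delta_{t+1}\le d_t^{3/4}$, then $t+1\in\mathcal A$.*

*(d) If $t$ is a contraction of the first kind, then $c\,d_t\le\delta_{t+1}\le C_1(d_t+\sqrt{e_t})$. If also $t+1\in\mathcal A$, then $t+2$ is wide and*
$$
d_{t+2}\le C\big(\delta_{t+1}^2+\sqrt{e_t\delta_{t+1}}\big).\tag{3.7}
$$

*Proof.* (a) Either $\lambda_t=0$, or $\|s_t\|=\delta_t\ge2d_t$ and (3.4) gives $\lambda_t\le C\|s_t\|$. The bounds follow from (3.6) and (3.2). Since $\delta_{t+1}\ge\|s_t\|$ and $d_{t+1}=o(\|s_t\|)$, iteration $t+1$ is wide.

(b) It suffices to exclude $\lambda_t\ge\underline\sigma\|s_t\|$. In that case $\|s_t\|=\delta_t\ge3C_1d_t$, and (3.5) gives
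$$
\sqrt{e_t}\ge\frac{2\|s_t\|}{3C_1}\ge2d_t.
$$
This contradicts $e_t\le d_t^2$. Since $e_t\to0$, it also contradicts Assumption 2.3 when $a>2$.

(c) Iteration $t+1$ is not a contraction, by (3.2). It is not an expansion, because it follows a contraction.

(d) Write $\delta=\delta_{t+1}=\|\hat s_t\|$ and $A=H_t+\hat\lambda_tI\succeq0$. The upper bound on $\delta$ is (3.5). Hence $\|A\|\le C$, and $A\hat s_t=-g_t$ gives the lower bound. In particular $e_t=o(\delta)$.

Suppose that $\vartheta=\lambda_{t+1}-\hat\lambda_t$ is positive. Then $\|s_{t+1}\|=\delta$. Since $x_{t+1}=x_t$ and $e_{t+1}\le e_t$, (2.2) yields
$$
(A+\vartheta I)s_{t+1}=A\hat s_t+\xi,\qquad\|\xi\|\le Ce_t.
$$
It follows that
$$
\delta\le\frac{\|A\|}{\|A\|+\vartheta}\,\delta+\frac{\|\xi\|}{\vartheta},\qquad\text{so}\qquad(\vartheta\delta)^2\le\|\xi\|\big(\|A\|\delta+\vartheta\delta\big).
$$
Thus $\vartheta\delta\le C\sqrt{e_t\delta}$, and this is trivially true if $\vartheta\le0$. As $\hat\lambda_t\le\overline\sigma\delta$, (3.6) gives (3.7). Finally, $d_{t+2}=o(\delta)$ and $\delta_{t+2}\ge\delta$, so $t+2$ is wide. ∎

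Put $D_t=\ln(1/d_t)$ and $R_t=\ln(1/\delta_t)$. Roughly, an acceptance multiplies $D_t$ by at least $4/3$, and a contraction multiplies $R_t$ by at least $a/2$. These two effects produce the two terms of $K(a)$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, $x_t\to x^*$ and the following statements hold.*

*(i) If $2<a\le\infty$, the R-order is at least $\omega(a)$, and $T(\epsilon)\le(K(a)+o(1))\ln\ln(1/\epsilon)$ as $\epsilon\to0$.*

*(ii) If $a=2$, convergence is R-linear, and $T(\epsilon)=\mathcal O(\ln(1/\epsilon))$.*

*Proof.* For small $\epsilon$, a point near $x^*$ with $d(x)\le c\epsilon$ is an $(\epsilon,\sqrt\epsilon)$-SSP. By Lemma 3.2, it is therefore enough to prove
$$
t\le(K(a)+o(1))\ln D_t\quad(a>2),\qquad t\le CD_t\quad(a=2).\tag{3.8}
$$
Monotonicity of $\phi_t$ and (2.3) give $D_{t'}\ge D_t-C$ whenever $t'\ge t$.

(i) Set $\alpha=\ln(4/3)$ and $\beta=\ln(a/2)$. By Lemma 3.4, every iteration after a late wide one is either wide or is an acceptance directly following a contraction. Hence there are eventually no expansions, and all late contractions are of the first kind.

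If $\mathcal C$ is finite, Lemma 3.4(a) proves (3.8). If $a=\infty$, then $e_t\le Cd_t^3$. By Lemma 3.4(c) and (d), each contraction is then followed by an acceptance with $d_{t+2}\le Cd_t^2$. Since $2>(4/3)^2$, (3.8) follows again.

Assume now that $a<\infty$ and $\mathcal C$ is infinite. A contraction gives $\delta_{t+1}\le C\sqrt{d_t}$, and an acceptance gives $\delta_{t+1}\le\max\{\delta_t,Cd_t^{2/3}\}$. Hence $R_t\to\infty$. Define
$$
\Psi_t=\frac{\ln D_t}{\alpha}+\frac{\ln R_t}{\beta}.
$$
A contraction leaves the first term unchanged, and an acceptance changes the second by $o(1)$. We claim that, for each wide $t$, there is $k\in\{1,2,3\}$ such that $t+k$ is wide and
$$
\Psi_{t+k}\ge\Psi_t+k-o(1).\tag{3.9}
$$

*Case 1: $t\in\mathcal A$.* Lemma 3.4(a) gives (3.9) with $k=1$.

*Case 2: $t\in\mathcal C$ and $aR_t\le2D_t$.* Here $d_t\le\delta_t^{a/2}$, so $\delta_{t+1}\le C\delta_t^{a/2}$ and $\Psi_{t+1}\ge\Psi_t+1-o(1)$. If $t+1$ is wide, take $k=1$.

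Otherwise, Lemma 3.4(c) and (d) show that $t+1$ is accepted and $t+2$ is wide, with $\delta_{t+2}\le Cd_t$. If $t+2\in\mathcal C$, then (3.2) gives $d_{t+2}\le Cd_t^{3/2}$, and we take $k=2$. If $t+2\in\mathcal A$, then Lemma 3.4(a) gives $d_{t+3}\le Cd_t^2$, and we take $k=3$. These choices work because $\ln(3/2)>\alpha$ and $\ln2>2\alpha$.

*Case 3: $t\in\mathcal C$ and $w:=aR_t/(2D_t)>1$.* Now $e_t\le C_0d_t^{2w}$, so $\delta_{t+1}\le Cd_t$. Iteration $t+1$ is accepted and $t+2$ is wide. By (3.7),
$$
D_{t+2}\ge\min\{2,w+\tfrac12\}D_t-C,\qquad R_{t+2}\ge D_t-C.
$$
Put $\zeta=D_t/R_t$. Then $\zeta\ge3/2-o(1)$ by (3.2), and $\beta=\ln\zeta+\ln w$. Therefore
$$
\Psi_{t+2}-\Psi_t\ge\frac{\ln\min\{2,w+1/2\}}{\alpha}+\frac{\ln\zeta}{\ln\zeta+\ln w}-o(1).
$$
If $w\ge23/18$, the first fraction is at least $2$ and the second is positive. If $w<23/18$, their sum is at least
$$
\frac{\ln(3/2)}{\ln(4/3)}+\frac{\ln(3/2)}{\ln(23/12)}-o(1)\ge1.40+0.62-o(1).
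$$
So (3.9) holds with $k=2$.

Summing (3.9) gives $\Psi_t\ge(1-o(1))t$ along a sequence of wide indices with gaps at most three. At these indices $R_t\le D_t$, so $\Psi_t\le K(a)\ln D_t$. This proves (3.8).

(ii) Let $t$ be wide, and let $t'\ge t$ be the next accepted iteration. Before $t'$, all expansions precede all contractions, and all of them are wide. While the iterate stays fixed, $e_{t+i}\le q^ie_t$. Thus the error falls below $d_t^2$ within $CD_t$ iterations. Lemma 3.4(b)–(d) then forces an acceptance within two further iterations. Hence
$$
k:=t'+1-t\le CD_t.
$$

If $t'$ is wide, then $d_{t+k}\le Cd_t^{4/3}$. Otherwise $t'-1$ is a contraction. It is of the first kind, since one of the second kind leaves a radius of at least $c\,d_t^{2/3}$. In this case (3.7) and $e_t=o(d_t)$ give
$$
d_{t+k}\le Cd_t^2+C\sqrt{q^{k-2}e_td_t}\le Cd_t^2+\tfrac12q^{k/2}d_t.
$$
In both cases $t+k$ is wide and $D_{t+k}\ge D_t+ck$. Summing over these blocks, and using $k\le CD_t$ for indices inside a block, proves (3.8). ∎

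## 4 Examples Attaining the Bounds

We next show that no part of Theorem 3.1 can be improved.

**Theorem 4.1.** *There are absolute constants $\ell\ge2$ and $\rho$ with the following property. Let $\mu=1$, and fix $a\in[2,\infty]$, $C_0>0$ and the parameters of Algorithm 1. There exist $f:\mathbb R^2\times\mathbb R\to\mathbb R$, a point $x_0$ and integers $N_t\ge1$ for which Assumptions 2.1–2.3 hold and:*

*(i) if $a>2$, the R-order equals $\omega(a)$ and $T(\epsilon)=(K(a)+o(1))\ln\ln(1/\epsilon)$;*

*(ii) if $a=2$, then $\|x_t-x^*\|\ge e^{-C(t+1)}$ and $T(\epsilon)=\Theta(\ln(1/\epsilon))$.*

*For $a<5/2$, writing $x=(u,v)$, we have $f=\frac12(v+\frac12u^2)^2-\frac12(y-u)^2$ near the iterates. For $a=\infty$, the inner maximization is exact.*

*Proof.* We may assume $C_0\le1$. We first treat finite $a$. Set
$$
q=1-\eta_y\in(0,1),\qquad c_0=\min\{\gamma_C,(1+2\overline\sigma)^{-1}\}.
$$
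Choose $\theta>0$ and $\Gamma\ge1$ such that
$$
5\gamma_E\theta\le1,\qquad500\eta\theta^3\le1,\qquad\eta\Gamma^{3/2}\ge1,\qquad c_0^2\Gamma\ge1.
$$
The number $r_0>0$ below is chosen sufficiently small after all these constants.

**Step 1: the objective.** Let $r(x)=v+u^2/2$. Define
$$
P_0(x)=\tfrac12\chi_0(x)r(x)^2+(1-\chi_0(x))\|x\|,
$$
where $\chi_0:\mathbb R^2\to[0,1]$ is smooth, compactly supported, and equal to one on $\|x\|\le2$.

The distinct iterates will be points $z_j=(u_j,v_j)$, starting from $z_0=(1/2,r_0-1/8)$. With $r_j=r(z_j)$, they will satisfy
$$
1/2\le u_j\le1,\qquad0<r_{j+1}\le r_j/4.\tag{4.1}
$$
Put
$$
(h_j,b_j)=(r_j,0)\quad\text{if }a<5/2,\qquad(h_j,b_j)=(r_j^{4/3},\theta r_j^2)\quad\text{if }a\ge5/2.
$$
Let $\chi$ be a fixed smooth function, supported in $\|x\|\le1/4$ and equal to one near zero. Define
$$
\psi_j(x)=\chi\Big(\frac{x-z_j}{r_j}\Big)\Big[-b_j(u-u_j)+\frac{h_j-r_j}{2}(u-u_j)^2\Big],
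$$
$$
P=P_0+\sum_j\psi_j,\qquad f(x,y)=P(x)-\tfrac12(y-u)^2.
$$
For $a<5/2$, every $\psi_j$ is zero.

On the support of $\psi_j$ we have $r_j/2\le r(x)\le3r_j/2$, so the supports are disjoint. Also $\|\nabla^k\psi_j\|\le Cr_j^{3-k}$ for $0\le k\le3$, with $C$ absolute. The series therefore converges in $C^2$ to a function with Lipschitz Hessian. For small $r_0$, we have $P\ge0$ everywhere, and
$$
r^2/4\le P\le r^2,\qquad\|\nabla P\|\ge|r|/2\qquad\text{on }\|x\|\le2.
$$
Thus Assumption 2.1 holds with absolute constants, and PL holds along the parabola $r=0$ inside this ball.

Let $\mathbf i=(1,0)^\top$ and $\mathbf n_j=(u_j,1)^\top$. We have $y^*(x)=u$, and an ascent step multiplies $u-y$ by $q$. The $u_j$ will increase, so $y_t$ always lies below the current $u_j$. When $x_t=z_j$,
$$
P(z_j)=\tfrac12r_j^2,\qquad g_t=r_j\mathbf n_j-p_t\mathbf i,\qquad H_t=\mathbf n_j\mathbf n_j^\top+h_j\mathbf i\mathbf i^\top\succ0,\tag{4.2}
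$$
where $p_t=b_j+e_t$. The Newton step $s_t^N$ satisfies
$$
s_t^N=\Big(\frac{p_t}{h_j},\,-r_j-u_j\frac{p_t}{h_j}\Big),\qquad r(z_j+s_t^N)=\frac12\Big(\frac{p_t}{h_j}\Big)^2.\tag{4.3}
$$
The construction of the run uses only (4.2) and $P\ge0$. We can therefore define the $z_j$ recursively and form $P$ afterwards.

**Step 2: the run.** We maintain the invariant $\delta_t\ge r_j^{2/3}$ whenever $x_t=z_j$. It holds initially for small $r_0$. Put
$$
L_j=\ln(1/r_j),\qquad\tau_t=\min\{C_0\delta_t^a,\ r_j/L_j\}.
$$
Let $e_t^\circ$ be the error after the least positive number of ascent steps that gives an error at most $\tau_t$. Then
$$
e_t^\circ\ge q\min\{\tau_t,\ u_j-y_{t-1}\}.\tag{4.4}
$$
Call $t$ *coarse* if $e_t^\circ\ge\Gamma r_j^{4/3}$, and *fine* otherwise. Iteration $0$ is coarse for small $r_0$.

*Coarse iterations.* Choose $N_t$ so that $e_t=e_t^\circ$. Then $p_t/h_j\ge r_j^{1/3}$ if $a<5/2$, and $p_t/h_j\ge1$ otherwise. In both cases $e_t\le r_j\le C_0(p_t/h_j)^a$.

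The trial step is the Newton step or lies on the boundary, so $\|s_t\|\ge\min\{\delta_t,p_t/h_j\}$. Hence $e_t\le C_0\|s_t\|^a$. Since $e_t\le1$, it follows that
$$
\|s_t\|^2\ge e_t\ge\Gamma r_j^{4/3}.
$$
As $P\ge0$, we get $\rho_t\le1/(2\Gamma^{3/2})<\eta$. Thus $t$ is a contraction.

For a contraction of the second kind, $\delta_{t+1}\ge\gamma_C\sqrt{e_t}$. For one of the first kind, take the inner product of the equation in (2.1) with $(1,-u_j)$, which is orthogonal to $\mathbf n_j$. Since $h_j\le r_j\le\sqrt{p_t}$, this gives
$$
p_t\le(h_j+2\hat\lambda_t)\|\hat s_t\|\le\sqrt{p_t}\,\|\hat s_t\|+2\overline\sigma\|\hat s_t\|^2.
$$
Hence $\|\hat s_t\|\ge\sqrt{p_t}/(1+2\overline\sigma)$. For either kind,
$$
\delta_{t+1}\ge c_0\sqrt{e_t}\ge r_j^{2/3}.\tag{4.5}
$$

*Fine iterations.* If $a\ge5/2$, choose $N_t$ so large that $e_t\le\min\{\theta r_j^2,C_0(\theta r_j^{2/3})^a\}$. If $a<5/2$, choose it so that $q\theta r_j^{5/3}<e_t\le\theta r_j^{5/3}$. The latter choice is possible because the incoming error is at least $\Gamma r_j^{4/3}$ after a coarse iteration, and at least $\sqrt{2r_j}$ after an accepted Newton step.

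In both cases,
$$
q\theta r_j^{2/3}\le p_t/h_j\le2\theta r_j^{2/3},\qquad e_t\le C_0(p_t/h_j)^a,\qquad\|s_t^N\|\le5\theta r_j^{2/3}\le\delta_t/\gamma_E.
$$
So $s_t=s_t^N$, $\lambda_t=0$, and $e_t\le C_0\|s_t\|^a$. Set $z_{j+1}=z_j+s_t$. By (4.3),
$$
\tfrac12q^2\theta^2r_j^{4/3}\le r_{j+1}\le2\theta^2r_j^{4/3}.\tag{4.6}
$$
The decrease in $P$ is at least $r_j^2/4\ge\eta\|s_t\|^3$. Thus $t$ is accepted, and $\delta_{t+1}=\delta_t$.

These estimates preserve the invariant and give (4.1) for small $r_0$. Consecutive coarse iterations reduce the error geometrically, so there are infinitely many fine iterations. The points $z_j$ converge to a point $x^*$ of the parabola. Finally, $e_t\le r_j/L_j$ and $\|g_t\|\ge r_j$ at every iteration. Assumptions 2.2 and 2.3 follow.

**Step 3: counting contractions.** Let $0=t_1<t_2<\cdots$ be the coarse iterations, with $t_{k+1}=\infty$ if $t_k$ is the last. Put $E_k=\ln(1/e_{t_k})$. If $t_k<t\le t_{k+1}$ and $x_t=z_j$, then (4.4) and (4.5) give
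$$
\ln(1/e_t^\circ)\le\max\{\tfrac a2E_k,\ L_j+\ln L_j\}+C,\tag{4.7}
$$
where $C$ is independent of $r_0$.

If $t$ is fine, the left side exceeds $\frac43L_j-\ln\Gamma$. For small $r_0$, this is larger than $L_j+\ln L_j+C$. Hence (4.6) and (4.7) imply $L_{j+1}\le\frac a2E_k+C$. At the point $z_j=x_{t_k}$, we have $L_j+\ln L_j\le E_k$ by the definition of $\tau_{t_k}$. Therefore
$$
L_j\le\tfrac a2E_k+C\qquad\text{whenever }x_t=z_j\text{ and }t_k\le t\le t_{k+1}.\tag{4.8}
$$
In particular, every $t_k$ is finite. Applying (4.7) at $t=t_{k+1}$, with $x_t=z_j$, gives
$$
E_{k+1}\le\frac a2E_k+C+\begin{cases}0,&t_{k+1}=t_k+1,\\ \ln L_j,&\text{otherwise}.\end{cases}\tag{4.9}
$$

Now let $t=j+k$, where $j$ fine and $k$ coarse iterations precede $t$. By (4.6),
$$
j=\frac{\ln L_j}{\ln(4/3)}+\mathcal O(1).
$$
If $a>2$, then $E_k\to\infty$, and (4.8)–(4.9) give $E_{k+1}\le(a/2+o(1))E_k$. Using (4.8) again, we obtain $\ln L_j\le(\ln(a/2)+o(1))k$. Thus
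$$
t\ge(K(a)-o(1))\ln L_j.
$$
If $a=2$, the second case of (4.9) occurs at most $j$ times before $t$. Hence $L_j\le E_1+Ck+j\ln L_j$, and $t\ge cL_j$ for large $t$.

Since $\|\nabla P(z_j)\|\ge r_j$ and $\|z_j-x^*\|\ge r_j/2$, these are the required lower bounds. Theorem 3.1 supplies the matching upper bounds.

For $a=\infty$, use $(h_j,b_j)=(r_j^{4/3},\theta r_j^2)$ and $f=P(x)-y^2/2$. Then $y_t=y^*(x_t)=0$. Every iteration behaves as a fine iteration with $e_t=0$, and (4.6) gives order $4/3$. ∎

The next observation shows why contractions of the first kind are needed for a superlinear rate.

**Proposition 4.1.** *Let $P(u,v,w)=\frac12(w-uv)^2$. Consider a trust region method with exact derivatives, exact subproblem solutions and $\delta_{t+1}\ge\gamma\delta_t$ for a fixed $\gamma\in(0,1)$. If $P(x_t)>0$ for all $t$ and $x_t$ converges to a minimizer $x^*$, then $\limsup_t\|x_t-x^*\|^{1/t}\ge\gamma$.*

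*Proof.* In the direction $(\xi_1,\xi_2,v\xi_1+u\xi_2)$, the Hessian form equals $-2(w-uv)\xi_1\xi_2$. The Hessian is thus indefinite wherever $P>0$, and every trial step lies on the boundary. Infinitely many steps are accepted, and each has length $\delta_t\ge\gamma^t\delta_0$. The triangle inequality gives the claim. ∎

## 5 A Quadratically Convergent Variant

Both losses in (1.2) come from trial steps much longer than $d_t$. The pair (2.1) detects such steps without any further evaluation of $f$.

> **Algorithm 2.** Modify Step 2 of Algorithm 1 as follows, before computing $\rho_t$. If $\lambda_t<\underline\sigma\|s_t\|$, find a pair satisfying (2.1). If also $\|\hat s_t\|<\|s_t\|/2$, replace $(s_t,\lambda_t)$ by $(\hat s_t,\hat\lambda_t)$ and $\sigma_t$ by $\max\{\sigma_t,\overline\sigma\}$.

For this algorithm, $s_t$ in Assumption 2.3 means the step that is actually tested.

**Theorem 5.1.** *Suppose that Algorithm 2 satisfies Assumptions 2.1–2.3 with $a=2$ and $C_0\le\underline\sigma/(16\ell)$. Then $x_t\to x^*$, all late iterations are accepted, and*
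$$
\|\nabla P(x_{t+1})\|=\mathcal O(\|\nabla P(x_t)\|^2).
$$

*Proof.* The tested step minimizes the model over the ball of radius $\|s_t\|$. The proofs of Lemmas 3.1–3.3 therefore remain valid.

At every iteration, either $(s_t,\lambda_t)$ or $(\hat s_t,\hat\lambda_t)$ is a pair $(s,\lambda)$ with
$$
(H_t+\lambda I)s=-g_t,\qquad\lambda\ge\underline\sigma\|s\|,\qquad\|s_t\|\le2\|s\|.
$$
If $\|s\|\ge2d_t$, then (3.4) gives
$$
\underline\sigma\|s\|^2\le8\ell C_0\|s\|^2+Cd_t\|s\|\le\tfrac12\underline\sigma\|s\|^2+Cd_t\|s\|.
$$
Hence $\|s_t\|\le Cd_t$ for all large $t$. By (3.2), there are eventually no contractions.

A replaced step cannot cause an expansion, so the radius is eventually nondecreasing. Since $s_t\to0$, every late step either is replaced or has $\lambda_t=0$. In both cases it is accepted and satisfies $\lambda_t\le\overline\sigma\|s_t\|$. Now (3.6) gives $d_{t+1}\le Cd_t^2$, and (2.3) completes the proof. ∎

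By Theorem 4.1, decreasing $C_0$ without changing the algorithm does not improve its worst-case order.

## 6 Conclusions

At non-isolated solutions satisfying PL, MINIMAX-TRACE is linearly convergent in the worst case for the tolerance $a=2$, and has worst-case order exactly $\omega(a)$ for $a>2$. Exact inner maximization raises the order only to $4/3$, while contracting long steps before testing them restores order two.

These results are local, and we have not analyzed the global complexity of Algorithm 2. For $a\ge5/2$, our examples have only the smoothness required by Assumption 2.1. We do not know whether analytic objectives admit a higher order in that range.
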